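# Groups of Dilations, Translation Invariant Subspaces of $C(\mathbb R^d)$, and Networks with a Fixed Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pinkus determined the closed subspaces of $C(\mathbb R^d)$ that are invariant under all translations and all coordinate dilations. We replace the full group of dilations by an arbitrary connected algebraic subgroup $G$. The invariant subspaces are all spanned by exponential polynomials if and only if $G$ does not have two algebraically independent invariant polynomials. For every reductive linear group, the same condition decides whether each nonzero invariant subspace contains an exponential. For volume preserving dilations and for Lorentz groups we list all the invariant subspaces. We apply the results to neural networks with no scale parameter.

## 1. Introduction

Let $\sigma\in C(\mathbb R)$. When is

$$\operatorname{span}\Big\{\sigma\Big(\prod_{i=1}^d(x_i-b_i)\Big): b\in\mathbb R^d\Big\}$$

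dense in $C(\mathbb R^d)$, in the sense of locally uniform convergence? If a free scale factor is allowed in front of the product, this is a question of Lenze. Pinkus [11] answered it through his description of translation and dilation invariant subspaces.

Without the scale factor that description does not apply. Only the dilations with $a_1\cdots a_d=1$ remain available, and new invariant subspaces appear, such as the solution space of $\partial_1\cdots\partial_df=f$. One is led to ask how many dilations are needed before the invariant subspaces can be described. We give the exact answer for algebraic groups of dilations in Section 3, and return to networks in Section 4.

## 2. Preliminaries and History

Functions are complex valued. Throughout, $G\subset GL(d,\mathbb R)$ is *reductive*. By this we mean that $G$ is the identity component of a group defined by polynomial equations, and is closed under transposition. The main examples are the *dilation groups*

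$$G=\{\operatorname{diag}(e^{t_1},\dots,e^{t_d}):t\in L\},$$

where $L$ is a subspace of $\mathbb R^d$ spanned by rational vectors. Let $\kappa=\kappa(G)$ be the largest number of algebraically independent $G$-invariant polynomials. For a dilation group, $\kappa$ is the dimension of the span of $L^\perp\cap\mathbb Z_+^d$.

A *TG-subspace* is a closed subspace $V$ of $C(\mathbb R^d)$ that is invariant under $f\mapsto f(g\cdot-b)$ for all $g\in G$ and $b\in\mathbb R^d$. We also use the term for subspaces of $C(\mathbb R^d)^n$, with the same operation applied to each component. An *exponential polynomial* is a finite sum of functions $P(x)e^{z\cdot x}$, with $P$ a polynomial and $z\in\mathbb C^d$. The closed span of the exponential polynomials in $V$ is denoted by $V_e$. For a polynomial $P$, we let $\mathcal N(P)$ be the space of continuous weak solutions of $P(D)f=0$, where $D=(\partial_1,\dots,\partial_d)$.

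Our main results, Theorems 4 and 13, extend the following theorem.

**Theorem 1** (Pinkus [11]). *A closed subspace of $C(\mathbb R^d)$ invariant under all translations and all coordinate dilations is a finite sum of spaces $\overline{\operatorname{span}}\{x^j:j\le k\}$, where $k\in(\mathbb Z_+\cup\{\infty\})^d$. The one generated by $f$ is proper exactly when $D^rf=0$ weakly for some $r$.*

Scalar dilations were considered by Schwartz [13], and similarities of the plane by Sternfeld and Weit [16]. Almira and Székelyhidi [1] later studied pointwise limits in translation and dilation invariant spaces of polynomials. In all these cases $\kappa=0$. The basic result with $\kappa=1$ concerns the line.

**Theorem 2** (Schwartz [14]). *Every closed translation invariant subspace of $C(\mathbb R)$ is the closed span of its exponential polynomials.*

Gurevich [6] showed that for $d\ge2$ a nonzero translation invariant subspace may contain no exponential. Brown, Schreiber and Taylor [4] showed that invariance under rotations restores the conclusion of Theorem 2. Together with [11], this is the work closest to ours. On symmetric spaces there is a similar division between rank one and higher rank, see [2] and [3]. The method of [4] is to average over the group, and this is not available when $G$ is not compact.

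We will use the following approximation theorem, see [8, Theorem 7.6.14].

**Theorem 3** (Ehrenpreis, Malgrange, Palamodov). *Every smooth solution on $\mathbb R^d$ of a homogeneous linear system of partial differential equations with constant coefficients is a limit of exponential polynomial solutions.*

We now fix notation. Let $\mathcal E$ be the algebra of entire functions of exponential type on $\mathbb C^d$. Let $\mathcal P$ consist of the transforms $F(z)=\mu(e^{z\cdot x})$ of compactly supported distributions $\mu$. By the Paley–Wiener–Schwartz theorem, these are the members of $\mathcal E$ with polynomial growth on $i\mathbb R^d$. We write $\mathcal P_1$ for this space in one variable. For smooth $f$, set $\langle F,f\rangle=\mu(f)$ and $F(D)f(x)=\langle F,f(x+\cdot)\rangle$. The operator $F(D)$ also acts on distributions. For vectors $F$ and $f$ we sum over the components.

If $V\subset C(\mathbb R^d)^n$ is a TG-subspace, then

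$$V^\perp=\{F\in\mathcal P^n:\langle F,f\rangle=0\text{ for all smooth }f\in V\}$$

is a $\mathcal P$-module, invariant under $F\mapsto F(g\cdot)$. Smooth functions are dense in $V$. By the Hahn–Banach theorem, a smooth function annihilated by $V^\perp$ belongs to $V$.

We need some standard facts about $G$, see [12] and [18]. Let $\mathfrak g$ be its Lie algebra. The Zariski closure $G_{\mathbb C}\subset GL(d,\mathbb C)$ is connected and has Lie algebra $\mathfrak g+i\mathfrak g$. Its unitary elements form a compact connected group $U$. A holomorphic function on $G_{\mathbb C}$ which vanishes on $G$, or on $U$, is zero. For each irreducible representation $\pi$ of $U$, the polynomials of type $\pi$ form a finitely generated module over the invariant polynomials.

Suppose $\kappa=1$, and let $p$ be a real nonconstant homogeneous invariant of least degree $m$. We choose its sign so that it takes the value $1$ on $\mathbb R^d$. Any other nonconstant homogeneous invariant $P$ satisfies a relation $P^a=cp^b$. Hence $P$ and $p$ are constant multiples of powers of one polynomial, which is invariant because $G$ is connected. By minimality, the ring of invariants is $\mathbb C[p]$.

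We call $G$ *transitive* if $\kappa=1$ and $G_{\mathbb C}$ acts transitively on $\{z\in\mathbb C^d:p(z)=1\}$. The volume preserving dilations, with $p=x_1\cdots x_d$, are transitive. So are the groups $SO_0(r,s)$ with $r+s\ge2$.

We call $p$ *elementary* if $m=1$, or if $m=2$ and $p\ge0$ on $\mathbb R^d$. The letter $\varepsilon$ will range over those of the values $\pm1$ which $p$ takes on $\mathbb R^d$. If $p$ is not elementary, every $u\in\mathbb C$ can be written as

$$u=\varepsilon\zeta^m,\qquad |\operatorname{Re}\zeta|\ge|\zeta|/2.\tag{1}$$

Finally, we recall four facts from function theory, see [10] and [8, Theorem 4.4.2].

(F1) An entire quotient of two functions of exponential type has exponential type.

(F2) If $0\ne A\in\mathcal P_1$, its zeros $\zeta_j$ in $|\operatorname{Re}\zeta|>|\zeta|/4$ satisfy $\sum1/|\zeta_j|<\infty$. This follows from the Blaschke condition.

(F3) If $A\ne0$ has exponential type in one variable, there is a $C$ such that each interval $[R,2R]$, $R\ge1$, contains an $r$ with $|A|\ge e^{-CR}$ on $|\zeta|=r$.

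(F4) If $\omega$ is plurisubharmonic on $\mathbb C^n$ and $\alpha$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\omega}<\infty$, then $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-\omega}(1+|z|^2)^{-2}\le\int|\alpha|^2e^{-\omega}$.

Constants denoted by $C$ may change from line to line.

## 3. TG-Subspaces

**Theorem 4.** *For a dilation group $G$, the following three conditions are equivalent.*

(a) *$\kappa(G)\le1$.*

(b) *Every TG-subspace of $C(\mathbb R^d)$ is the closed span of its exponential polynomials.*

(c) *Every nonzero TG-subspace of $C(\mathbb R^d)$ contains an exponential $e^{z\cdot x}$.*

*Conditions* (a) *and* (c) *are equivalent for every reductive $G$, and* (b) *holds for every transitive $G$. If $G$ is reductive and $\kappa(G)=0$, then every TG-subspace is the closed span of its polynomials.*

*Remark 1.* Taking $L=\mathbb R^d$, we recover the fact that the subspaces in Theorem 1 are spanned by monomials. The rotation group gives the theorem of [4], and the trivial group gives a counterexample of the kind found in [6].

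The proof takes several steps. The first allows us to average over $U$, although $U$ need not act on $C(\mathbb R^d)$ or on $\mathcal P$. For $M=V^\perp$, let $M^\sharp$ be the set of finite sums of functions

$$\int_UQ(k,z)F(kz)\,d\nu(k).$$

Here $F\in M$, $\nu$ is a complex measure on $U$, and $Q$ is continuous, entire in $z$, and bounded by $Ce^{C|z|}$. Thus $M^\sharp$ is an $\mathcal E$-module containing $M$. The use of Gaussians in the next proof is borrowed from analytic microlocal analysis [15].

**Lemma 5.** *If $V\subset C(\mathbb R^d)^n$ is a TG-subspace and $M=V^\perp$, then $M^\sharp\cap\mathcal P^n=M$.*

*Proof.* Let $\gamma_\lambda(x)=(\lambda/\pi)^{d/2}e^{-\lambda x\cdot x}$. If $\Phi=\sum c_rz^r$ is bounded by $Ke^{\tau|z|}$, then $|c_r|\le K(e\tau)^{|r|}/r!$. Cauchy's estimates on polydiscs of radius $2e\tau$ show that the series $\Phi(-D)\gamma_\lambda$ converges. They also give, for any $R\ge2e\tau\sqrt d$,

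$$|\Phi(-D)\gamma_\lambda(x)|\le2^dK\lambda^{d/2}\exp\big(\lambda R^2-\lambda(|x|-R)_+^2\big).\tag{2}$$

Fix a smooth $f\in V$ and a function $\chi\in C_0^\infty$ equal to $1$ on $|x|\le T$. For $\Phi\in\mathcal E^n$ put

$$B_\lambda(\Phi)=\int\chi f\cdot\Phi(-D)\gamma_\lambda\,dx.$$

If $F\in\mathcal P^n$ and $Q\in\mathcal E$, transposing the convolution gives

$$B_\lambda(QF)=\int F(D)(\chi f)\;Q(-D)\gamma_\lambda\,dx.\tag{3}$$

In particular, for $H\in\mathcal P^n$ and $T$ large, $B_\lambda(H)\to\langle H,f\rangle$ as $\lambda\to\infty$. It therefore suffices to prove that, for $F\in M$ and all large $T$, we have $B_\lambda(Q(k,\cdot)F(k\cdot))\to0$ uniformly in $k$.

Identify $\mathfrak g$ with $\mathbb R^l$. Choose a polydisc $\Omega\subset\mathbb C^l$ centered at $0$ with $U\subset\exp(\frac12\Omega)$. For fixed $k$, the function

$$b(X)=B_\lambda\big(Q(k,\cdot)F(e^X\cdot)\big)$$

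is holomorphic in $\Omega$. By (2), $|b|\le C_T\lambda^{d/2}e^{\lambda R^2}$ there, with $R$ independent of $k$, $T$ and $\lambda$.

For real $X\in\Omega$, the function $F(e^X\cdot)$ lies in $M$. After increasing $R$, we may assume that it is the transform of a distribution supported in $|x|\le R$, and that (2) applies to $Q(k,\cdot)$. Then $F(e^XD)(\chi f)$ vanishes for $|x|<T-R$. If $T>2R$, (2) and (3) give

$$|b(X)|\le C_T\lambda^{d/2}e^{\lambda R^2-\lambda(T-2R)^2}$$

for these $X$. Apply the two-constants theorem to one variable after another. It gives a $\theta>0$, depending only on $l$, such that

$$|b|\le C_T\lambda^{d/2}e^{\lambda R^2-\theta\lambda(T-2R)^2}\quad\text{on }\tfrac12\Omega.$$

The right-hand side tends to zero once $\theta(T-2R)^2>R^2$. ∎

**Lemma 6.** *Let $V\subset C(\mathbb R^d)^n$ be a TG-subspace. Assume that $\kappa=0$, or that $\kappa=1$ and $q(p(D))V=0$ for a polynomial $q\ne0$. Then $V$ is the space of continuous weak solutions of a $G$-invariant system of differential equations with constant coefficients, and $V=V_e$. If $\kappa=0$, then polynomials are dense in $V$.*

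*Proof.* Let $\mathcal O$ be the Fréchet space of entire functions, and let $F\in M=V^\perp$. By the Peter–Weyl theorem, $F$ lies in the closed span in $\mathcal O^n$ of its components

$$F_\pi(z)=\dim\pi\int_UF(kz)\operatorname{tr}\pi(k)\,dk\in M^\sharp.$$

If $\kappa=0$, the polynomials of type $\pi$ form a finite-dimensional space. So $F_\pi$ is a polynomial, and it lies in $M$ by Lemma 5.

In the other case, the polynomials of type $\pi$ lie in $E+q(p)\mathcal O^n$ for a finite-dimensional space $E$ of polynomials. This sum is closed, so $F_\pi=P+q(p)Q$ with $P\in E$. By (F1), $Q\in\mathcal E^n$. Thus $q(p)Q\in M^\sharp$, and $P\in M$ by Lemma 5.

Consider the system formed by all the polynomials in $M$. It is equivalent to a finite system, and the members of $V$ solve it. If $h$ is an exponential polynomial solution, then $\langle\cdot,h\rangle$ is continuous on $\mathcal O^n$ and vanishes at every $F_\pi$. It therefore vanishes on $M$, so $h\in V$. Theorem 3 now gives the first two assertions.

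The system is also $G_{\mathbb C}$-invariant, so the components $h_\pi$ solve it. When $\kappa=0$ they are polynomials. ∎

Until Proposition 12 we assume $\kappa=1$. Let $\mathcal K$ be the class of finite or infinite products

$$\varphi(u)=c\,u^{n_0}\prod_j(1-u/u_j),\qquad c\ne0,\quad n_0\in\mathbb Z_+,\quad\sum_j|u_j|^{-1/m}<\infty.$$

Given $\varphi$, let $q_N$ be the polynomial obtained by omitting the factors with $j>N$.

**Lemma 7.** *Let $m\ge2$ and $\varphi\in\mathcal K$. There are $\Psi_N,\Theta_N\in\mathcal P$, tending to $1$ locally uniformly, and numbers $\delta_N\to0$, such that*

$$\varphi(p)\Psi_N=q_N(p)\Theta_N,\qquad|\Psi_N(z)|,\ |\Theta_N(z)|\le e^{\delta_N|\operatorname{Re}z|}.$$

*Proof.* Let $B$ be the transform of a probability density in $C_0^\infty$. For real $\xi$, the modulus $|B(i\xi)|$ is at most $1-c|\xi|^2$ near $0$, is less than $1$ for $\xi\ne0$, and decreases rapidly. After dilating $B$, we therefore have $(1+|p(\xi)|)|B(i\xi)|\le1$ on $\mathbb R^d$.

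Put $a_j=|u_j|^{-1/m}$. Both $B(a_jz)$ and $(1-p(z)/u_j)B(a_jz)$ are bounded by $1$ on $i\mathbb R^d$. By the Phragmén–Lindelöf theorem they are bounded by $e^{Ca_j|\operatorname{Re}z|}$. On compact sets they are $1+O(a_j)$. Let $\Psi_N$ and $\Theta_N$ be their respective products over $j>N$. ∎

By Fourier inversion, $\langle\Theta_N,h\rangle\to h(0)$ for smooth $h$, and $\Theta_N(D)f\to f$ as distributions for continuous $f$.

The next proposition is the central step. It produces an equation in the single operator $p(D)$.

**Proposition 8.** *Let $V\subset C(\mathbb R^d)$ be a TG-subspace and $I=V^\perp$. Assume that*

$$F(0)\ne0\text{ for some }F\in I,\quad\text{or}\quad G\text{ is transitive and }I\ne\{0\}.\tag{4}$$

*Let $\mathcal T$ be the ideal of all $\Theta\in\mathcal P$ such that $q(p)\Theta\in I$ for some polynomial $q\ne0$.*

(i) *If $p$ is not elementary, then $\varphi(p)\in I^\sharp$ for some $\varphi\in\mathcal K$.*

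(ii) *In all cases, a smooth function $h$ annihilated by $\mathcal T$ satisfies $h(0)=0$.*

*Proof.* Let $x_\varepsilon$ be a real point of least norm on $\{p=\varepsilon\}$. Then $\nabla p(x_\varepsilon)=c_\varepsilon x_\varepsilon$, with $c_\varepsilon=m\varepsilon/|x_\varepsilon|^2$. For $k\in U$ we have $\nabla p(kz)=(k^T)^{-1}\nabla p(z)=\bar k\nabla p(z)$. Hence

$$\bar w=\nabla p(w)/c_\varepsilon\qquad(w\in Ux_\varepsilon).\tag{5}$$

There is an $F\in I$ for which none of the functions $A_\varepsilon(\zeta)=F(\zeta x_\varepsilon)\in\mathcal P_1$ vanishes identically. This is clear in the first case of (4). In the second, if all members of $I$ vanished on $\mathbb Cx_\varepsilon$, they would vanish on $G_{\mathbb C}\mathbb Cx_\varepsilon\supset\{p\ne0\}$. A linear combination then serves for both signs.

An entire $U$-invariant function is an entire function of $p$. We may thus define entire functions $\psi_r$, $r\in\mathbb Z_+^d$, by

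$$\psi_r(p(z))=\frac1{|r|!}\int_U(kz)^rF(kz)\,dk.\tag{6}$$

Taking $z=\zeta x_1$ shows that $\sum_r|\psi_r(u)|\le Ce^{C|u|^{1/m}}$. Put $s=(\sum_r|\psi_r|^2)^{1/2}$.

*Step 1.* We claim that for some integer $N$,

$$|A_\varepsilon(\zeta)|^N\le e^{C|\zeta|}s(\varepsilon\zeta^m)\qquad(|\zeta|\ge1).\tag{7}$$

Write $s$ for $s(\varepsilon\zeta^m)$, and give the orbit $Ux_\varepsilon$ its invariant probability measure. Let $P_n(w)$ be the part of degree less than $n$ in the Taylor series of $F(\zeta w)$. Since $F$ has exponential type, there is a $c\ge1$ such that on the orbit

$$|F(\zeta w)-P_n(w)|\le C/t_n,\qquad t_n=\Big(\frac n{c|\zeta|}\Big)^n,\quad n\ge2c|\zeta|.$$

By (5), $\overline{P_n}$ agrees on the orbit with a polynomial of degree at most $mn$ whose coefficients have absolute sum at most $e^{C|\zeta|}$. By (6), for $|r|\le mn$,

$$\Big|\int w^rF(\zeta w)\,dw\Big|\le(mn/|\zeta|)^{mn}s\le t_n^{N_1}s,$$

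where $N_1$ depends only on $m$ and $c$. Writing $\bar F=\overline{P_n}+(\bar F-\overline{P_n})$, we obtain

$$J:=\int|F(\zeta w)|^2dw\le e^{C|\zeta|}\big(t_n^{N_1}s+t_n^{-1}\big).$$

The first admissible $t_n$ is at most $e^{C|\zeta|}$. Also $t_{n+1}\le t_n^4$ and $t_n\to\infty$. So for every $t\ge1$ there is an $n$ with $t\le t_n\le e^{C|\zeta|}t^4$. This gives $J\le e^{C|\zeta|}(t^{4N_1}s+t^{-1})$ for all $t\ge1$. Together with the trivial bound $J\le e^{C|\zeta|}$, it yields

$$J\le e^{C|\zeta|}s^{1/(4N_1+1)}.$$

On the other hand, the function $k\mapsto F(\zeta kx_\varepsilon)$ has supremum and Lipschitz constant at most $e^{C|\zeta|}$. Integrating over a small ball about the identity of $U$ gives $J\ge e^{-C|\zeta|}|A_\varepsilon(\zeta)|^{2+\dim U}$. This proves (7).

*Step 2.* Suppose $p$ is not elementary. We construct $\varphi_1\in\mathcal K$ with

$$|\varphi_1(u)|\le Ce^{C|u|^{1/m}}s(u)\qquad(u\in\mathbb C).\tag{8}$$

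Let $\zeta_{\varepsilon j}$ be the zeros of $A_\varepsilon$ in $|\operatorname{Re}\zeta|>|\zeta|/4$, counted with multiplicity. By (F2) we may form

$$\Pi_\varepsilon(\zeta)=\prod_j\Big(1-\frac\zeta{\zeta_{\varepsilon j}}\Big),\qquad\varphi_0(u)=\prod_{\varepsilon,j}\Big(1-\frac u{\varepsilon\zeta_{\varepsilon j}^m}\Big)\in\mathcal K.$$

These satisfy $|\varphi_0(\varepsilon\zeta^m)|\le e^{C|\zeta|}|\Pi_\varepsilon(\zeta)|$.

The function $A_\varepsilon/\Pi_\varepsilon$ has exponential type. Hence $CR-\log|A_\varepsilon/\Pi_\varepsilon|$ is positive and harmonic in each of the regions $R/2<|\zeta|<3R$, $\pm\operatorname{Re}\zeta>|\zeta|/4$. By (F3) and Harnack's inequality,

$$|A_\varepsilon/\Pi_\varepsilon|\ge e^{-C|\zeta|}\qquad(|\zeta|\ge1,\ |\operatorname{Re}\zeta|\ge|\zeta|/2).$$

By (1) and (7), $\varphi_0^N$ satisfies (8) for $|u|\ge1$. To obtain $\varphi_1$, multiply it by a polynomial having the same zeros in $|u|\le1$ as some nonzero $\psi_r$.

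*Step 3.* We complete the proof of (i) by Hörmander's method [7]. Put $\varphi=\varphi_1^3$. Off the discrete zero set of $s$, define

$$g_r=\frac{\varphi\,\overline{\psi_r}}{s^2},\qquad\alpha_{rt}=\frac{\varphi\,\overline{(\psi_r'\psi_t-\psi_t'\psi_r)}}{s^4}.$$

Then $\sum_rg_r\psi_r=\varphi$ and $\bar\partial g_r=\sum_t\alpha_{rt}\psi_t$. By (8) and Cauchy's estimates, the $\ell^2$ norms of $(g_r)$ and $(\alpha_{rt})$ are at most $Ce^{C|u|^{1/m}}$. Use (F4) to solve $\bar\partial v_{rt}=\alpha_{rt}$ with $v_{rt}=-v_{tr}$ and

$$\sum_{r,t}\int|v_{rt}|^2e^{-C|u|^{1/m}}<\infty.$$

The functions $h_r=g_r-\sum_tv_{rt}\psi_t$ are locally square integrable and holomorphic off a discrete set, so they are entire. By antisymmetry, $\sum h_r\psi_r=\varphi$. The mean value inequality gives $\sup_r|h_r(u)|\le Ce^{C|u|^{1/m}}$. Therefore

$$\varphi(p(z))=\int_U\Big(\sum_rh_r(p(z))\frac{(kz)^r}{|r|!}\Big)F(kz)\,dk\in I^\sharp.$$

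This proves (i). By Lemmas 5 and 7 we then have $\Theta_N\in\mathcal T$, which gives (ii) when $p$ is not elementary.

*Step 4.* Suppose $p$ is elementary. As in [4], we reduce to Theorem 2.

The orbit $Ux_1$ is real. For $m=1$ this is immediate from (5). For $m=2$, write $p(z)=z\cdot Sz$ with $S\ge0$. Then (5) gives $2S\operatorname{Im}w=-c_1\operatorname{Im}w$ with $c_1>0$, so $\operatorname{Im}w=0$. By (7) we may choose $\psi=\psi_r\ne0$, and (6) shows that $\psi(\zeta^m)\in\mathcal P_1$.

For $A\in\mathcal P_1$, let $\tilde A(z)$ be the mean of $A(\zeta)$ over the roots of $\zeta^m=p(z)$. These roots satisfy $|\operatorname{Re}\zeta|\le C|\operatorname{Re}z|$. Indeed, for $m=2$,

$$(\operatorname{Re}\zeta)^2=\tfrac12\big(|p(z)|+\operatorname{Re}p(z)\big)\le p(\operatorname{Re}z).$$

Thus $\tilde A\in\mathcal P$. By Lemma 5, $\psi(p)\in I$. Hence $(\psi/q)(p)\in\mathcal T$ for every polynomial $q$ dividing $\psi$.

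Let $E_t=e^{tp}$ if $m=1$, and $E_t=\cosh(t\sqrt p)$ if $m=2$. Then $|E_t(z)|\le e^{C|t||\operatorname{Re}z|}$. Fourier inversion shows that $v(t)=\langle E_t,h\rangle$ is smooth and that $\langle A,v\rangle=\langle\tilde A,h\rangle$. It follows that $(\psi/q)(D^m)v=0$ for every such $q$. The functions $(\psi/q)(\zeta^m)$ have no common zero, so $v=0$ by Theorem 2. In particular $h(0)=v(0)=0$. ∎

**Corollary 9.** *Let $V\subset C(\mathbb R^d)^n$ be a TG-subspace. If the ideal $I=\{a\in\mathcal P:a(D)V=0\}$ satisfies* (4), *then $V=V_e$. In particular, a TG-subspace of $C(\mathbb R^d)$ with no exponential is zero.*

*Proof.* The ideal $I$ is the annihilator of the scalar TG-subspace spanned by the components of members of $V$. Let $f\in V$ be smooth, $H\in V_e^\perp$ and $\Theta\in\mathcal T$. For some $q\ne0$, the function $\Theta(D)f$ lies in $V\cap\mathcal N(q(p))^n$, and hence in $V_e$ by Lemma 6. Thus $\langle\Theta,H(D)f\rangle=0$. Proposition 8(ii) gives $\langle H,f\rangle=0$, so $f\in V_e$.

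If a scalar $V$ contains no exponential, then $1\notin V$, so (4) holds. Moreover $V_e=\{0\}$, since the translates of a nonzero exponential polynomial span a space containing an exponential. ∎

A dilation group with $\kappa=1$ need not be transitive. To treat all such groups we need a result for vector valued functions.

**Proposition 10.** *Let $\beta_1,\dots,\beta_d$ be positive integers with greatest common divisor $1$, and let $G$ consist of the positive dilations $a$ with $a^\beta=1$. Then $V=V_e$ for every TG-subspace $V\subset C(\mathbb R^d)^n$.*

*Proof.* Here $p=z^\beta$ and $G$ is transitive. Put $M=V^\perp$ and $M(z)=\{F(z):F\in M\}$, so that $M(gz)=M(z)$. If a vector $v$ annihilates $M(z)$, then $e^{z\cdot x}v\in V_e$. Hence $H(z)\in M(z)$ for every $H\in V_e^\perp$.

Let $l=\max_z\dim M(z)$. If $l=0$, then $V_e^\perp=\{0\}$ and we are done. Otherwise choose $F^1,\dots,F^l\in M$ which are independent at some point. Let $\Delta_J$, for $J\subset\{1,\dots,n\}$ with $|J|=l$, be their maximal minors.

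At a generic point the ratios $\Delta_{J'}/\Delta_J$ depend only on $M(z)$. They are thus invariant under $G$, and so under $G_{\mathbb C}$. Each therefore equals $\theta(p)$ with $\theta$ meromorphic in $\mathbb C\setminus\{0\}$. Restricting to real lines on which $\Delta_J\not\equiv0$, we see that $\theta(\varepsilon\zeta^m)$ is a quotient of members of $\mathcal P_1$ for each $\varepsilon$. In particular $\theta$ is meromorphic at $0$.

Fix $z^0\in\mathbb C^d$. By comparing orders at $p(z^0)$, choose $J$ so that all the functions $\theta$ arising from the ratios $\Delta_{J'}/\Delta_J$ are finite there. Write $H_J$ for the components of $H$ indexed by $J$. By Cramer's rule,

$$H=\Gamma H_J\qquad(H\in V_e^\perp),$$

where the entries of the $n\times l$ matrix $\Gamma$ are $0$ or $\pm\theta(p)$.

We claim that there is an $a\in\mathcal P$ with $a(z^0)\ne0$ such that $a\Gamma$ has entries in $\mathcal P$. If $d=1$, divide $\Delta_J$ by the appropriate power of $z-z^0$. If $d\ge2$, then $p$ is not elementary. By (1) and (F2), the zeros and poles $u\ne0$ of each nonzero $\theta$ satisfy $\sum|u|^{-1/m}<\infty$. Let $\varphi\in\mathcal K$ be the product formed from its poles. By (F1), $\varphi\theta$ has order at most $1/m<1$, so $\varphi\theta\in\mathcal K$ by Hadamard's theorem. Multiply $\varphi(p)$ by the functions $\Psi_N$ of Lemma 7 for $\varphi$ and for $\varphi\theta$, with $N$ large. The product of the results over all $\theta$ is the required $a$.

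Let $V_J=\{f\in V:f_i=0\text{ for }i\notin J\}$. This TG-subspace is annihilated by $\Delta_J(D)$, so $V_J\subset V_e$ by Corollary 9. Given a smooth $f\in V$, define $h$ by $h_J=(a\Gamma)^T(D)f$, with its other components zero. Then

$$\langle H,h\rangle=\langle aH,f\rangle\qquad(H\in V_e^\perp).$$

The right-hand side is zero for $H\in M$. So $h\in V_J\subset V_e$, and both sides vanish for all $H\in V_e^\perp$.

Thus $a$ annihilates the scalar TG-subspace spanned by the functions $H(D)f$, with $H\in V_e^\perp$ and $f\in V$ smooth. That subspace does not contain $e^{z^0\cdot x}$. Since $z^0$ was arbitrary, it is zero by Corollary 9. Hence $V=V_e$. ∎

**Proposition 11.** *If $G$ is a dilation group with $\kappa=1$, then $V=V_e$ for every TG-subspace $V\subset C(\mathbb R^d)$.*

*Proof.* We may take $p=z^\beta$, where the entries of $\beta$ have greatest common divisor $1$. Write $x=(x',x'')$, where $x'\in\mathbb R^{d'}$ consists of the variables occurring in $p$. A rational vector in $L^\perp$ supported in these coordinates is a multiple of $\beta$. Otherwise, adding a large multiple of $\beta$ would produce a second independent invariant. So $G$ acts on $x'$ as the group of Proposition 10, and we may assume $d'<d$.

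By Tucker's theorem [17], there are nonnegative rational vectors in $L$ and in $L^\perp$ whose sum has all entries positive. The second is a multiple of $\beta$, and the first is orthogonal to $\beta$. Hence $L$ contains a vector $(0,w)$ in which the $w_i$ are positive integers.

Let $U''$ be the subgroup of $U$ acting trivially on $z'$. Call two exponents $r\in\mathbb Z_+^{d-d'}$ equivalent if they define the same character $(k'')^r$ of $U''$. The number $w\cdot r$ is constant on each class $S$, so the classes are finite. For smooth $f$, put

$$f_S(x)=\sum_{r\in S}\frac{(x'')^r}{r!}D_{x''}^rf(x',0).$$

The same formula defines $F_S\in\mathcal P$ for $F\in\mathcal P$, and $\langle F,f_S\rangle=\langle F_S,f\rangle$. Now $F_S$ is the average of $F(kz)$ against a character of $U''$. By Lemma 5, $F\in V^\perp$ implies $F_S\in V^\perp$. So $f_S\in V$ for every smooth $f\in V$.

We next show that $f_S\in V_e$. Fix $r_0\in S$. For $r\in S$, the character $(k'')^{r-r_0}$ of $U$ is trivial on $U''$. It therefore equals $(k')^{\alpha_r}$ for some $\alpha_r\in\mathbb Z^{d'}$, and the same identity holds on $G$. Adding a multiple of $\beta$, we may assume $\alpha_r\ge0$. For a smooth vector function $h=(h_r)_{r\in S}$ of $x'$, put

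$$Th=\sum_{r\in S}(x'')^rD^{\alpha_r}h_r(x').$$

Then $(Th)(a\cdot)=(a'')^{r_0}T(h(a'\cdot))$ for $a\in G$. Proposition 10 thus applies to

$$\{h\in C(\mathbb R^{d'})^S:T(h*\chi)\in V\text{ for all }\chi\in C_0^\infty(\mathbb R^{d'})\}.$$

Since $T$ preserves exponential polynomials, $Th\in V$ implies $Th\in V_e$ for smooth $h$. Integration shows that $f_S$ has the form $Th$. Hence $f_S\in V_e$.

It remains to recover $f$, for which we use Ehrenpreis's repeated convolutions [5]. Let $\mu$ be a compactly supported measure annihilating $V_e$. Choose an even probability density $\varrho\in C_0^\infty(\mathbb R^{d-d'})$ with all $\|\partial_i\varrho\|_1\le\eta$, where $\eta$ is to be fixed. Let $f_N\in V$ be obtained by convolving $f$ in $x''$, $N$ times, with $N^{d-d'}\varrho(N\cdot)$.

The resulting kernels have uniformly bounded supports, and $f_N\to f$ locally uniformly by the law of large numbers. Placing each derivative on a different factor gives, on any fixed compact set,

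$$|D_{x''}^rf_N|\le C(\eta N)^{|r|}\qquad(|r|\le N),$$

with $C$ independent of $N$.

Expand $f_N$ in $x''$ to degree $N-1$. On $\operatorname{supp}\mu$, the terms of degree $j$ have total modulus at most $C(c\eta N)^j/j!$, where $c$ depends only on $\mu$. The remainder obeys this bound with $j=N$. The terms with $w\cdot r<N$ form complete classes, so $\mu$ annihilates their sum. All other terms have $j\ge N/\bar w$, where $\bar w=\max w_i$. If $ec\eta\bar w\le\frac12$, it follows that

$$|\mu(f_N)|\le C\sum_{j\ge N/\bar w}2^{-j}\to0.$$

Thus $\mu(f)=0$, and $f\in V_e$. ∎

We now turn to the converse. For the trivial group it is due to Gurevich [6]. For other groups the equations must be built from the invariants.

**Proposition 12.** *If $\kappa(G)\ge2$, there is a nonzero TG-subspace of $C(\mathbb R^d)$ containing no exponential.*

*Proof.* By taking powers, choose algebraically independent homogeneous invariants $P_1,P_2$ of the same degree $m\ge3$. Put $l=m-1$. There is a point of $\mathbb C^d$ at which $P_1=1$ and $dP_1,dP_2$ are independent. Subtracting a multiple of $P_1$, we may assume that $P_2=0$ there. The implicit function theorem gives an $\eta>0$ and a holomorphic map $y(t)$, defined near the disc $|t|\le\eta$, with

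$$P_1(y(t))=1,\qquad P_2(y(t))=t.$$

On $\mathbb C^2$ put

$$F_1(s,v)=v\cosh\sqrt s-\eta s^l\cos\sqrt s,\qquad\omega=|s|^{1/2}+|v|^{1/(2l)}.$$

We claim that $|e^{-s}|\le Ce^{C\omega}$ wherever $|F_1|\le1$. We need only consider large $s$ with $\operatorname{Re}s<0$. Write $\sqrt s=a+ib$ and $t=|b|-|a|>0$. Since $|\cos\sqrt s|\ge\sinh|b|$ and $|\cosh\sqrt s|\le e^{|a|}$, we have $|v|\ge c|s|^le^t$. Therefore

$$-\operatorname{Re}s\le2t|s|^{1/2}\le C|v|^{1/(2l)},$$

which proves the claim.

Let $\chi$ be smooth, supported in the unit disc, and equal to $1$ near $0$. By (F4), solve $\bar\partial w=e^{-s}\bar\partial(\chi(F_1))/F_1$ with $\int|w|^2e^{-C\omega}<\infty$. Then

$$F_2=e^{-s}\chi(F_1)-F_1w$$

is entire, and $|F_2|\le Ce^{C\omega}$ by the mean value inequality. Where $F_1=0$ we have $F_2=e^{-s}$. In particular, $F_1$ and $F_2$ have no common zero.

For $\lambda\in\mathbb C$ define

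$$\Phi_\lambda(z)=\prod_{s^l=P_1(z)}(F_2+\lambda F_1)(s,P_2(z)),$$

with the $l$ roots counted according to multiplicity. These functions are entire, $G$-invariant, and of order at most $m/(2l)\le3/4$. They have no common zero, because at a given $z$ each factor vanishes for at most one $\lambda$. Let

$$V=\{f\in C(\mathbb R^d):H(D)f=0\text{ for all }H\in\mathcal P\cap\Phi_\lambda\mathcal E\text{ and all }\lambda\}.$$

This is a TG-subspace. A Gevrey test function provides a $\Psi\in\mathcal P$ with $\Psi(0)=1$ and $|\Psi(i\xi)|\le Ce^{-|\xi|^{4/5}}$. The functions $\Phi_\lambda\Psi(\delta\cdot)$, $\delta>0$, lie in $\mathcal P$ and have no common zero. So $V$ contains no exponential.

To see that $V\ne\{0\}$, note that $|\cos\sqrt s/\cosh\sqrt s|\le1$ for $\operatorname{Re}s\ge0$, by the product formulas. For $\operatorname{Re}s\ge1$ we may therefore put

$$z(s)=s^{l/m}\,y\Big(\eta\frac{\cos\sqrt s}{\cosh\sqrt s}\Big).$$

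Then $|z(s)|\le C|s|^{l/m}$, $P_1(z(s))=s^l$, and $F_1(s,P_2(z(s)))=0$. One factor of $\Phi_\lambda(z(s))$ thus equals $e^{-s}$, and

$$|\Phi_\lambda(z(s))|\le C|e^{-s}|e^{C|s|^{1/2}}.\tag{9}$$

Fix $\theta\in(l/m,1)$. For $t\le1$ define the smooth function

$$f_t(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=1}\exp\big(z(s)\cdot x+ts-s^\theta\big)\,ds.$$

Applying $H(D)$ multiplies the integrand by $H(z(s))$. If $H\in\mathcal P\cap\Phi_\lambda\mathcal E$, then by (9) the new integrand is $O(e^{-c|s|^\theta})$ throughout $\operatorname{Re}s\ge1$. Its integral vanishes by Cauchy's theorem. Hence $f_t\in V$.

Finally, $f_t(0)$ is the inverse Laplace transform of $e^{-s^\theta}$ at $t$. If it vanished for all $t\le1$, we would have $e^{-s^\theta}=O(e^{-s})$ as $s\to+\infty$, which is false. ∎

*Proof of Theorem 4.* Lemma 6 covers $\kappa=0$. If $\kappa=1$, Corollary 9 gives (c), and also gives (b) for transitive $G$, the case $V=C(\mathbb R^d)$ being trivial. Proposition 11 gives (b) for dilation groups. Condition (b) always implies (c), and (c) implies (a) by Proposition 12. ∎

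For transitive groups we can list the subspaces and identify the functions which generate proper ones. For $\varphi\in\mathcal K$, we say that $\varphi(p(D))f=0$ *weakly* if $H(D)f=0$ for every $H\in\mathcal P\cap\varphi(p)\mathcal E$.

**Theorem 13.** *Let $G$ be transitive and suppose that $p$ is not elementary.*

(a) *The proper TG-subspaces of $C(\mathbb R^d)$ are exactly the spaces*

$$V=\overline{V_0+\sum_j\mathcal N\big((p-u_j)^{n_j}\big)},\qquad\sum_jn_j|u_j|^{-1/m}<\infty.$$

*Here the $u_j$ are distinct nonzero complex numbers, the $n_j$ are positive integers, and the sum may be empty, finite or infinite. The space $V_0$ is $\bigcap_{P\in\mathfrak a}\mathcal N(P)$ for a $G$-invariant polynomial ideal $\mathfrak a$ containing a power of $p$. Both $V_0$ and the pairs $(u_j,n_j)$ are determined by $V$.*

(b) *A function $f\in C(\mathbb R^d)$ generates a proper TG-subspace if and only if $\varphi(p(D))f=0$ weakly for some $\varphi\in\mathcal K$.*

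*Proof.* Let $V$ be proper and $I=V^\perp$. Proposition 8 and Lemma 5 give a $\varphi\in\mathcal K$ with $\mathcal P\cap\varphi(p)\mathcal E\subset I$. Conversely, by Lemma 7, this intersection is a nonzero $G$-invariant ideal for every $\varphi\in\mathcal K$. This proves (b).

By Theorem 4, $V$ is spanned by the functions $P(x)e^{z\cdot x}$ which it contains. Such a function lies in $V$ exactly when it annihilates the ideal $I_z$ generated by $I$ in the ring of holomorphic germs at $z$. Since $\Psi_N(z)\ne0$ for large $N$, we have $\varphi(p)\in I_z$.

Suppose $p(z)=u\ne0$. The ideal $I_z$ is stable under the vector fields of $\mathfrak g$. By transitivity, these span the complex tangent spaces of the level sets of $p$ near $z$. So in local coordinates $(p-u,y)$, the ideal is stable under each $\partial/\partial y_i$.

Let $n(u)$ be the least order of vanishing of members of $I$ along the connected hypersurface $\{p=u\}$. Some $y$-derivative of a member of least order is $(p-u)^{n(u)}$ times a unit. Thus $(p-u)^{n(u)}$ generates $I_z$. By Theorem 3, the functions $P(x)e^{z\cdot x}\in V$ with $p(z)=u$ span $\mathcal N((p-u)^{n(u)})$. Moreover $n(u)$ is at most the order of $\varphi$ at $u$, which gives the convergence condition.

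If $p(z)=0$, then $p^{n_0}\in I_z$. The corresponding functions lie in $V_0=V\cap\mathcal N(p^{n_0})$, which has the stated form by Lemma 6.

Conversely, let $V$ be given as in (a), and put $\varphi_1(u)=\prod(1-u/u_j)^{n_j}$. With $\Psi_N$ formed from $\varphi_1$, the functions $P\varphi_1(p)\Psi_N$, $P\in\mathfrak a$, annihilate every summand. So $V$ is proper. Since $\Psi_N\to1$, every function $Q(x)e^{z\cdot x}$ in $V$ already lies in one of the summands. This gives the uniqueness. ∎

*Remark 2.* We leave two questions open. We do not know whether (b) of Theorem 4 holds for every reductive group with $\kappa=1$, beyond dilation groups and transitive groups. Nor have we treated non-algebraic groups of dilations, such as $\{\operatorname{diag}(t,t^{-\sqrt2}):t>0\}$.

## 4. Applications to Networks with a Fixed Scale

**Example 1.** Let $G$ be transitive and $p$ not elementary. For $\sigma\in C(\mathbb R)$ the function $\sigma(p)$ is $G$-invariant. Hence its translates alone span a TG-subspace,

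$$\mathcal S_\sigma=\overline{\operatorname{span}}\{\sigma(p(\cdot-b)):b\in\mathbb R^d\}.$$

By Theorem 13, $\mathcal S_\sigma\ne C(\mathbb R^d)$ if and only if $\varphi(p(D))\sigma(p)=0$ weakly for some $\varphi\in\mathcal K$. With $p=x_1\cdots x_d$ and $d\ge2$, this is a necessary and sufficient condition for the problem in the Introduction. It has a consequence which is easy to check.

**Theorem 14.** *If $\sigma$ agrees with a polynomial $P$ on an open interval in $(0,\infty)$, but not on all of $(0,\infty)$, then $\mathcal S_\sigma=C(\mathbb R^d)$.*

*Proof.* Suppose not, and put $f=(\sigma-P)(p)$. After multiplying $\varphi$ by a power of $u$, Lemma 7 gives

$$q_N(p(D))\,\Theta_N(D)f=0\quad\text{for all }N.$$

Some $t_0>0$ in the support of $\sigma-P$ is an endpoint of an interval on which $\sigma-P$ vanishes. Take a real $x^0$ with $p(x^0)=t_0$. Then $x^0\in\operatorname{supp}f$, and $f$ vanishes in an open ball whose boundary passes through $x^0$ with normal $\nabla p(x^0)$. By transitivity, $x^0=\zeta gx_1$ with $g\in G_{\mathbb C}$, $\zeta\ne0$, and $x_1$ the point chosen in Proposition 8. Hence $\nabla p(x^0)=c_1\zeta^{m-1}(g^T)^{-1}x_1$, and so $p(\nabla p(x^0))\ne0$.

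Let $X_1$ be the concentric ball whose radius is smaller by $\delta$. Let $X_2$ be the convex hull of $X_1$ and the open $\delta$-ball about $x^0$. For small $\delta$, a hyperplane which meets $X_2$ but not $X_1$ has normal direction close to $\nabla p(x^0)$. It is thus noncharacteristic for all the operators $q_N(p(D))$.

By Holmgren's theorem for convex sets [9, Theorem 8.6.8], a distribution solution vanishing in $X_1$ then vanishes in $X_2$. This applies to $\Theta_N(D)f$ once $\delta_N<\delta$. Letting $N\to\infty$, we find that $f=0$ near $x^0$, a contradiction. ∎

If $p$ changes sign, the same holds for the negative half-line. Thus for $d\ge2$ no scale parameter is needed in Lenze's networks when $\sigma$ is a continuous spline with a genuine knot away from $0$, or a nonzero function of compact support.

**Example 2.** Let $d\ge2$, $p=x_1\cdots x_d$, and $\sigma(t)=\sum_{k\ge0}t^k/(k!)^d$. Then $p(D)\sigma(\rho p)=\rho\,\sigma(\rho p)$, so one scale does not suffice. For $R\subset\mathbb R\setminus\{0\}$, Theorem 13 shows that

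$$\operatorname{span}\Big\{\sigma\Big(\rho\prod_{i=1}^d(x_i-b_i)\Big):\rho\in R,\ b\in\mathbb R^d\Big\}$$

is dense in $C(\mathbb R^d)$ if and only if $\sum_{\rho\in R}|\rho|^{-1/d}=\infty$.
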